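# Sharp limits on the loss of feedback Nash equilibria in scalar N-player linear quadratic dynamic games

Claude

*Autonomous unpublished manuscript*

**Abstract.** For infinite-horizon, discrete-time, linear quadratic games with $N$ players and scalar dynamics, the number $n(a)$ of stabilising linear feedback Nash equilibria is studied as a function of the open-loop pole $a$. Let $|a|<|a'|$. If the state weights are nonnegative, then $n(a)\le 2n(a')+1$. If the normalised state weights are only required to exceed $-1$, then $n(a)\le 4n(a')+5$. Constructions show that neither factor can be lowered in a bound valid for all $N$. Moreover, for $N\ge2$ and positive state weights, the largest possible number of values $a>0$ at which $n$ changes is shown to be exactly $N\binom{N-1}{\lfloor (N-1)/2\rfloor}-1$. A three-player example illustrates the results.

## 1 Introduction

Linear quadratic dynamic games are a basic model of several decision makers acting on one system (Başar and Olsder, 1999; Engwerda, 2005). Over an infinite horizon, such a game may have many feedback Nash equilibrium (FNE) solutions, even if the state is scalar. It is therefore important to know how their number responds to a change in the system.

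For scalar differential games, this question is analysed geometrically by Engwerda (2000, 2016). In discrete time, two-player games are treated by Nortmann et al. (2023) and Salizzoni et al. (2025). For $N$ players, Nortmann et al. (2025) represent FNE solutions as intersections of $2^N$ curves with a horizontal line whose height is the open-loop pole $a$. Their Theorem 2 describes two extreme regimes. If the state weights are nonnegative, there is one FNE for $|a|<1$, and there are $2^N-1$ for sufficiently large $|a|$. Cavalagli et al. (2026) extend the representation to discounted games, compute the equilibria numerically and give multiplicity conditions for identical players.

This note concerns the passage between the two regimes. The simplest strengthening of the above theorem would state that the number of equilibria grows with $|a|$, one pair at a time, at $2^{N-1}-1$ thresholds. This statement is false, and the aim here is to determine how far it is from the truth.

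Firstly, for nonnegative weights, increasing $|a|$ can destroy asymptotically one half of the equilibria, but no more. If the normalised weights may take any value above $-1$, as in Nortmann et al. (2025), the sharp fraction is three quarters. Secondly, for positive weights, the maximal number of thresholds is found exactly. It grows as $2^N\sqrt{N/(2\pi)}$, and in the extremal games constructed below equilibria are lost at asymptotically half of the thresholds.

The contribution lies in these sharp bounds, rather than in the mere failure of monotonicity. The proofs replace the curves by piecewise linear ones, using the classical rule of signs for integral transforms (Pólya and Szegő, 1976, Part V; Karlin, 1968). The crossings of all $2^N$ piecewise linear curves are then counted together, by an argument modelled on the reflection principle for random walks (Feller, 1968, Chapter III).

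Section 2 recalls the game and the characterisation of its equilibria. Section 3 develops the piecewise linear interpretation. Section 4 contains the bounds and the matching constructions. An example and conclusions follow in Sections 5 and 6.

## 2 Preliminaries

Consider the game with dynamics and costs

$$
x(t+1)=ax(t)+\sum_{i=1}^N b_iu_i(t),\qquad
J_i=\sum_{t=0}^\infty\big(q_ix(t)^2+r_iu_i(t)^2\big),
\tag{1}
$$

where all quantities are real scalars, $b_i\ne0$ and $r_i>0$. Strategies have the form $u_i=k_ix$. A set of gains is *admissible* if $a_{cl}=a+\sum_i b_ik_i$ satisfies $|a_{cl}|<1$.

**Definition 1.** An admissible set of gains is a FNE if, for every initial state, no player can lower their cost by a unilateral change of gain which preserves admissibility. With all $b_i,q_i,r_i$ fixed, $n(a)$ denotes the number of FNE solutions. A *threshold* is a value $a>0$ at which $n$ is not locally constant.

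**Assumption 1.** The normalised weights $\sigma_i=b_i^2q_i/r_i$ satisfy $\sigma_1\ge\dots\ge\sigma_N>-1$.

This combines the two assumptions of Nortmann et al. (2025) and is in force throughout. The following statement is their Lemma 2 and Remark 3, with the requirement that the gains be real made explicit.

**Theorem 1.** *Let Assumption 1 hold. The gains $k_1,\dots,k_N$ form a FNE of (1) with $a_{cl}\neq0$ if and only if there exist $\tau\in\{-1,1\}^N$ and a real $\xi\ne0$ with $\xi^2\ge\sigma_1$ such that*

$$
b_ik_i=-\xi-\tau_i\sqrt{\xi^2-\sigma_i},\qquad i=1,\dots,N,
$$

$$
a=\operatorname{sgn}(\xi)\sqrt{\xi^2+1}+(N-1)\xi+\sum_{i=1}^N\tau_i\sqrt{\xi^2-\sigma_i}.
\tag{2}
$$

*In this case $2\xi=1/a_{cl}-a_{cl}$. A FNE with $a_{cl}=0$ exists if and only if $a=0$, and it is then given by $k_1=\dots=k_N=0$.*

Below, $[P]$ equals $1$ if the statement $P$ holds and $0$ otherwise, and $\operatorname{sgn}0=0$. The number of sign changes of a function $g$ on $(0,\infty)$, disregarding zeros, is denoted by $\operatorname{sc}(g)$. Finally, $S_j=S_j(\tau)=\tau_1+\dots+\tau_j$, with $S_0=0$, and $\tau^-=(-1,\dots,-1)$.

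## 3 Piecewise linear interpretation of FNE

Let

$$
\rho=\max(\sigma_1,0),\qquad e_i=\sqrt{\rho-\sigma_i},\qquad s_0=\sqrt\rho,\qquad s_1=\sqrt{\rho+1}.
$$

Assumption 1 gives $0\le e_1\le\dots\le e_N<s_1$. For $\xi>0$, the substitution $m=\sqrt{\xi^2-\rho}$ turns the right-hand side of (2) into

$$
F_\tau(m)=\Phi(m)+\sum_{i=1}^N\tau_i\sqrt{m^2+e_i^2},\qquad
\Phi(m)=\sqrt{m^2+s_1^2}+(N-1)\sqrt{m^2+s_0^2}.
\tag{3}
$$

The gains determine $a_{cl}$, and hence $m$. If $m>0$, they also determine $\tau$. The value $m=0$ is allowed only if $\sigma_1>0$, and the gains then determine exactly those $\tau_i$ for which $e_i>0$.

Accordingly, a solution of $F_\tau(m)=a$ is called an *intersection* if either $m>0$, or $m=0$, $\sigma_1>0$ and $\tau_i=-1$ whenever $e_i=0$. Let $\nu_\tau(a)$ be the number of intersections of $F_\tau$ with level $a$. Then $\nu(a)=\sum_\tau\nu_\tau(a)$ counts each FNE with $a_{cl}>0$ once. Since (2) is invariant under $(a,\xi,\tau)\mapsto(-a,-\xi,-\tau)$,

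$$
n(a)=\nu(a)+\nu(-a)+[a=0].
\tag{4}
$$

Replacing each square root in (3) by a maximum gives the piecewise linear functions

$$
G_\tau(s)=\max(s,s_1)+(N-1)\max(s,s_0)+\sum_{i=1}^N\tau_i\max(s,e_i),\qquad s\ge0.
$$

They satisfy $G_\tau(0)=F_\tau(0)$. Away from the breakpoints,

$$
G_\tau'(s)=S_j+(N-1)[s>s_0]+[s>s_1],\qquad j=\#\{i:e_i<s\}.
\tag{5}
$$

The next result shows that $F_\tau$ oscillates no more than $G_\tau$.

**Lemma 1.** *For every $\tau$ and every real $a$, with zeros counted according to multiplicity,*

*i. $F_\tau-a$ has at most $\operatorname{sc}(G_\tau-a)$ zeros in $(0,\infty)$.*

*ii. $F_\tau'$ has at most $\operatorname{sc}(G_\tau')$ zeros in $(0,\infty)$.*

*Proof.* For $m>0$ and $e\ge0$, direct integration gives

$$
\int_0^\infty\frac{m^2\,ds}{(m^2+s^2)^{3/2}}=1,\qquad
\int_0^\infty\frac{m^2\max(s,e)\,ds}{(m^2+s^2)^{3/2}}=\sqrt{m^2+e^2},\qquad
\int_e^\infty\frac{ms\,ds}{(m^2+s^2)^{3/2}}=\frac{m}{\sqrt{m^2+e^2}}.
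$$

Hence,

$$
F_\tau(m)-a=m^2\int_0^\infty\frac{G_\tau(s)-a}{(m^2+s^2)^{3/2}}\,ds,\qquad
F_\tau'(m)=m\int_0^\infty\frac{sG_\tau'(s)}{(m^2+s^2)^{3/2}}\,ds.
$$

Since $G_\tau$ is not constant, both items follow from the rule of signs below, with $w=m^2$ and $\gamma=3/2$. Its classical proof is included for completeness.

Let $\gamma>0$, and let $g$ be piecewise polynomial with finitely many pieces, not almost everywhere zero, and $O(s^{2\gamma-2})$ at infinity. Then

$$
I(w)=\int_0^\infty g(s)(w+s^2)^{-\gamma}\,ds
$$

has at most $\operatorname{sc}(g)$ zeros in $w>0$, counted according to multiplicity.

This is clear if $\operatorname{sc}(g)=0$. Otherwise, choose a point $c$ separating two consecutive regions in which $g$ has opposite signs. Then $(s^2-c^2)g(s)$ has one sign change fewer than $g$, and

$$
\frac{d}{dw}\big((w+c^2)^\gamma I(w)\big)
=\gamma(w+c^2)^{\gamma-1}\int_0^\infty\frac{(s^2-c^2)g(s)}{(w+s^2)^{\gamma+1}}\,ds.
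$$

Rolle's theorem and induction on $\operatorname{sc}(g)$ complete the proof. ∎

In particular, $n(a)$ is finite. Some elementary properties of the two families of functions are collected next.

**Lemma 2.** *Let $\bar s=\max(s_0,e_N)$. Then,*

*i. if $\tau\ne\tau^-$, then $G_\tau$ is nondecreasing on $[s_0,\infty)$, and both $F_\tau$ and $G_\tau$ tend to $+\infty$.*

*ii. $G_{\tau^-}$ is nonincreasing on $[0,s_0]$, nondecreasing on $[s_0,\bar s]$ and nonincreasing on $[\bar s,\infty)$. Both $F_{\tau^-}$ and $G_{\tau^-}$ tend to $0$.*

*iii. if $\sigma_N\ge0$, then $\bar s=s_0$ and $F_\tau>0$ for every $\tau$.*

*Proof.* One has $S_j+N-1\ge0$ unless $j=N$ and $\tau=\tau^-$, in which case this quantity equals $-1$. The monotonicity claims thus follow from (5). At infinity, both functions are asymptotic to the line through the origin with slope $S_N+N$. This slope is zero for $\tau^-$ and positive otherwise. Item iii. follows from (3), because $\sigma_N\ge0$ implies $e_i\le s_0<s_1$ for all $i$. ∎

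On $[0,s_0]$, a single function $G_\tau$ may cross a given level many times. The key observation is that the family as a whole cannot do so too often.

A level $\alpha$ is called *regular* if it differs from $G_\tau(s)$ for all $\tau$ and all $s\in\{0,s_0,s_1,e_1,\dots,e_N\}$. All but finitely many levels are regular. At such a level, the slope is nonzero at every solution of $G_\tau(s)=\alpha$. Solutions with positive slope are called *upcrossings*.

**Lemma 3.** *Let $\alpha$ be regular, let $U_\tau$ be the number of upcrossings of $G_\tau$ in $(0,s_0)$, and let $B=\{\tau:G_\tau(0)<\alpha\}$. Then*

$$
2\sum_\tau U_\tau\le|B|.
$$

*Proof.* If $\sigma_1\le0$, then $s_0=0$ and there is nothing to prove. Otherwise $e_1=0$. Let $p$ be the number of indices with $e_i<s_0$. Put $c_j=e_j$ for $j\le p$, and $c_{p+1}=s_0$. For $j=1,\dots,p$, define

$$
\Pi_j(s)=\sum_{\tau:\,G_\tau(s)<\alpha}\big(1+\operatorname{sgn}S_j(\tau)\big)\ \ge 0.
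$$

Since $G_\tau(0)$ does not depend on $\tau_1$, one has $\Pi_1(c_1)=|B|$.

On the possibly degenerate interval $[c_j,c_{j+1}]$, each $G_\tau$ is affine with slope $S_j$. An upcrossing therefore removes a term equal to $2$ from $\Pi_j$, while a crossing in the other direction adds a term equal to $0$. Hence,

$$
2\sum_\tau U_\tau=\sum_{j=1}^p\big(\Pi_j(c_j)-\Pi_j(c_{j+1})\big).
$$

It thus suffices to show that $\Pi_{j+1}(c_{j+1})\le\Pi_j(c_{j+1})$ for $j<p$. The difference $\Pi_{j+1}(c_{j+1})-\Pi_j(c_{j+1})$ is the sum of

$$
\Delta(\tau)=\operatorname{sgn}S_{j+1}(\tau)-\operatorname{sgn}S_j(\tau)
$$

over all $\tau$ with $G_\tau(c_{j+1})<\alpha$. Pair each $\tau$ with the tuple $\bar\tau$ obtained by negating its first $j+1$ entries. Then

$$
\Delta(\bar\tau)=-\Delta(\tau),\qquad
G_\tau(c_{j+1})-G_{\bar\tau}(c_{j+1})=2c_{j+1}S_{j+1}(\tau).
$$

If both members of a pair occur in the sum, their contributions cancel. If only $\tau$ occurs, the second identity forces $S_{j+1}(\tau)<0$, and so $\Delta(\tau)\le0$. ∎

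## 4 Bounds on the loss of FNE and on the number of thresholds

Lemmas 1–3 limit the number of equilibria which can disappear as $|a|$ increases, independently of the number of players.

**Theorem 2.** *Consider the game (1), let Assumption 1 hold and let $|a|<|a'|$. Then,*

*i. if $\sigma_N\ge0$, then $n(a)\le2n(a')+1$.*

*ii. whatever the signs of the weights, $n(a)\le4n(a')+5$.*

*Proof.* Let $\theta=[\sigma_N<0]$, and define

$$
D(a)=\Big\{\tau\ne\tau^-:\ \min_{m\ge0}F_\tau(m)\le a\Big\},\qquad d(a)=|D(a)|.
$$

It is first shown that, for every real $a$,

$$
\nu(a)\le2d(a)+2\theta+[a>0].
\tag{6}
$$

Choose a regular level $\alpha<a$ close to $a$. The sign changes of $G_\tau-a$ are witnessed by finitely many strict inequalities, so they persist in $G_\tau-\alpha$. If $m=0$ is an intersection of $F_\tau$ with level $a$, then $G_\tau$ starts at $a$ with negative slope, and $G_\tau-\alpha$ has a further sign change near $0$. By Lemma 1, $\alpha$ can therefore be chosen so that

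$$
\nu_\tau(a)\le\operatorname{sc}(G_\tau-\alpha)\qquad\text{for all }\tau.
$$

Let $B$ and $U_\tau$ be as in Lemma 3, and let $\hat U_\tau$ be the number of upcrossings in $(0,\infty)$. Since crossings alternate in direction,

$$
\operatorname{sc}(G_\tau-\alpha)=2\hat U_\tau-[\tau\in B]+[G_\tau(\infty)<\alpha].
$$

By Lemma 2, $\hat U_\tau\le U_\tau+1$ for $\tau\ne\tau^-$, and $\hat U_{\tau^-}\le\theta$. It follows that

$$
\nu_\tau(a)\le2+2U_\tau-[\tau\in B]\quad(\tau\ne\tau^-),\qquad
\nu_{\tau^-}(a)\le2\theta+[a>0]-[\tau^-\in B].
$$

The set $D(a)\cup\{\tau^-\}$ contains $B$ and every $\tau$ with $\nu_\tau(a)>0$. Summing over this set gives

$$
\nu(a)\le2d(a)+2\theta+[a>0]+2\sum_\tau U_\tau-|B|,
$$

and (6) follows from Lemma 3.

Since $n$ is even, it may be assumed that $0\le a<a'$. By (4) and (6),

$$
n(a)\le2d(a)+2d(-a)+4\theta+1.
\tag{7}
$$

For $\tau\in D(a)$, the function $F_\tau$ takes a value below $a'$ and tends to infinity. It hence meets level $a'$ at some $m>0$, which gives $d(a)\le n(a')$. Item ii. now follows from $d(-a)\le d(a)$. If $\sigma_N\ge0$, then $\theta=0$ and, by Lemma 2, $d(-a)=0$. This proves item i. ∎

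**Remark 1.** In the continuous-time game, FNE solutions correspond to the intersections of (3) with level $a$ once the term $\sqrt{m^2+s_1^2}$ is deleted, and level $-a$ plays no role (Engwerda, 2016). The proof above applies with the term $\max(s,s_1)$ deleted, the only change being that $G_{\tau^-}$ tends to $-\infty$. It yields $n(a)\le2n(a')+3$ for $a<a'$ and weights of any sign. The need for the factor four, established next, is therefore specific to discrete time.

**Theorem 3.** *The following games of the form (1) exist.*

*i. For every odd $N\ge3$, there are a game with $\sigma_N>0$ and intervals $I,I'\subset(0,\infty)$ of positive length, with $I$ to the left of $I'$, such that*

$$
n=2^N-1\ \text{ on }I,\qquad
n=2^{N-1}+\binom{N-1}{(N-1)/2}-1\ \text{ on }I'.
$$

*ii. For every integer $h\ge1$, there are $\varepsilon\in(0,1)$ and a game satisfying Assumption 1, with weights of both signs and with $N$ depending on $h$, such that*

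$$
n(a)\ge4\cdot2^h\ \text{ for }|a|\le\varepsilon/20,\qquad
n(a')\le2^h+1\ \text{ for }\varepsilon/2\le a'\le\varepsilon.
$$

*Consequently, in bounds valid for all $N$, the factors $2$ and $4$ of Theorem 2 cannot be lowered, whatever additive constant is allowed.*

*Proof.* For item i., let $\sigma_1=1$ and $\sigma_2=\dots=\sigma_N=1-\varepsilon^2$, with $0<\varepsilon<1$. Then

$$
F_\tau(m)=\Phi(m)+\tau_1m+R\sqrt{m^2+\varepsilon^2},
$$

where $R=\tau_2+\dots+\tau_N$ is even and $\Phi$ does not depend on $\varepsilon$. Put $a_*=\Phi(0)$. Since $\Phi'(0)=0$, there is $m_0>0$ with $0<\Phi(m_0)-m_0<a_*$. Fix a compact interval $I\subset(\Phi(m_0)-m_0,\,a_*)$ of positive length.

If $\varepsilon$ is small, each of the $2^{N-1}$ tuples with $S_N<0$ satisfies $F_\tau(m_0)<a<F_\tau(0)$ for all $a\in I$. Each gives an intersection in $(0,m_0)$, and each except $\tau^-$ gives another in $(m_0,\infty)$. Thus $n(a)\ge2^N-1$. The tuples with $S_N>0$ satisfy $F_\tau\ge a_*$. Hence $d(a)=2^{N-1}-1$, and (7) gives $n(a)=2^N-1$.

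Now let $a'\in I'=(a_*,a_*+\varepsilon)$. If $R\ge2$, then $F_\tau\ge a_*+\varepsilon$ and there is no intersection. If $R\le0$, then $F_\tau(0)<a'$, and on $[0,s_0]$ the function

$$
G_\tau(s)=a_*+\tau_1s+R\max(s,\varepsilon)
$$

is either increasing or bounded above by $a_*$. By Lemmas 1 and 2, each such $\tau\neq\tau^-$ gives exactly one intersection, and $\tau^-$ gives none. There are $2^{N-1}+\binom{N-1}{(N-1)/2}$ tuples with $R\le0$, which proves item i.

For item ii., let $\lambda$ be a large integer and put

$$
K=\lambda^2,\qquad M=2\lambda^2-2\lambda,\qquad N=h+K+M,
$$

$$
W=K+4M-2(N-1)+\tfrac1{10},\qquad \varepsilon=(W^2-4)^{-1/2}.
$$

Take $h$ players with $\sigma_i=4\varepsilon^2$, $K$ players with $\sigma_i=3\varepsilon^2$ and $M$ players with $\sigma_i=-12\varepsilon^2$. Since $W\sim3\lambda^2$, one has $\varepsilon\to0$, so Assumption 1 holds for large $\lambda$. The three groups have $e_i=0$, $\varepsilon$ and $4\varepsilon$, while $s_0=2\varepsilon$ and $s_1=W\varepsilon$.

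Let $\mathcal H$ consist of the $2^h$ tuples with $\tau_i=-1$ for all $i>h$. For $\tau\in\mathcal H$,

$$
\frac{F_\tau(\varepsilon\mu)}{\varepsilon}
=\sqrt{\mu^2+W^2}+(N-1)\sqrt{\mu^2+4}-K\sqrt{\mu^2+1}-M\sqrt{\mu^2+16}+S_h\mu.
$$

For fixed $h$, Taylor expansion shows that this equals

$$
\frac1{10}+S_h\mu-\Big(\frac\lambda4+O(1)\Big)\mu^2+\Big(\frac{21\lambda^2}{256}+O(\lambda)\Big)\mu^4+O(\lambda^2\mu^6).
$$

Put $m(v)=\varepsilon\sqrt{v/\lambda}$. As $\lambda\to\infty$, uniformly for $v\in[0,4]$,

$$
\frac{F_\tau(m(v))}{\varepsilon}\longrightarrow\chi(v)=\frac1{10}-\frac v4+\frac{21v^2}{256}.
$$

Here $\chi(1)<-1/20$, $\chi(4)>1/10$ and $|\chi|<1/2$ on $[0,4]$. Hence, for large $\lambda$, every $\tau\in\mathcal H$ satisfies

$$
F_\tau(0)=\frac\varepsilon{10},\quad F_\tau(m(1))<-\frac\varepsilon{20},\quad F_\tau(m(4))>\frac\varepsilon{10},\quad |F_\tau|<\frac\varepsilon2\ \text{ on }[0,m(4)].
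\tag{8}
$$

For $|a|\le\varepsilon/20$, each of these functions meets each of the levels $a$ and $-a$ at least twice. By (4), $n(a)\ge4\cdot2^h$.

It remains to count the intersections with the levels $\pm a'$, where $\varepsilon/2\le a'\le\varepsilon$. For $\tau\in\mathcal H$, (8) shows that there are none in $[0,m(4)]$, and that $F_\tau$ has a negative local minimum in $(0,m(4))$. By (5), the successive slopes of $G_\tau$ are

$$
S_h,\qquad S_h-K,\qquad S_h+h+M-1,\qquad S_h+h-1,\qquad S_h+h.
$$

Three cases arise.

- Let $\tau\in\mathcal H\setminus\{\tau^-\}$. By Lemma 1, $F_\tau$ has at most $1+[S_h>0]$ critical points. If $S_h>0$, it increases initially and thus also has a local maximum in $(0,m(1))$. All critical points therefore lie in $(0,m(4))$, and $F_\tau$ increases thereafter. It meets level $a'$ once and does not meet level $-a'$.
- Let $\tau=\tau^-$. There are at most two critical points, one of which is the minimum above. By Rolle's theorem, level $a'$ is met at most twice. Since $F_{\tau^-}$ tends to zero, a negative value beyond $m(4)$ would force a positive local maximum and a second negative local minimum, which is impossible. Hence $F_{\tau^-}>-\varepsilon/2$ everywhere, and level $-a'$ is not met.
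- Let $\tau\notin\mathcal H$. Then $F_\tau\ge F_{\tau^-}+2\varepsilon>3\varepsilon/2$, and neither level is met.

Altogether $n(a')\le(2^h-1)+2$, which proves item ii. The last assertion follows by letting $N\to\infty$ in item i., where the binomial coefficient is $o(2^N)$, and $h\to\infty$ in item ii. ∎

Theorems 2 and 3 determine how far the number of equilibria can fall. The following statement determines how often it can change.

**Theorem 4.** *Consider the game (1) with $N\ge2$, let Assumption 1 hold and let*

$$
T_N=N\binom{N-1}{\lfloor(N-1)/2\rfloor}.
$$

*Then,*

*i. if $\sigma_1>0$ and $\sigma_N\ge0$, there are at most $T_N-1$ thresholds.*

*ii. for every $\sigma_1>0$, there is a nonempty open set of $(\sigma_2,\dots,\sigma_N)$, with $\sigma_1>\dots>\sigma_N>0$, for which there are exactly $T_N-1$ thresholds. As $a$ increases, $n$ falls by two across $(T_N-2^{N-1})/2$ of them and rises by two across the others.*

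*Proof.* Let $V(\tau)$ be the number of sign changes in the sequence $(S_1,\dots,S_N,1)$, with zeros deleted. A sign change within $(S_1,\dots,S_N)$ occurs precisely when $S_{2j}=0$ and $\tau_{2j+1}=\tau_{2j}$ for some $1\le j\le J=\lfloor(N-1)/2\rfloor$. For given $j$, this holds for $\binom{2j}{j}2^{N-2j-1}$ tuples. By symmetry, the final entry $1$ creates a sign change for half of all tuples. Hence,

$$
\sum_\tau V(\tau)=2^{N-1}\sum_{j=0}^J\binom{2j}{j}4^{-j}
=2^{N-1}(2J+1)\binom{2J}{J}4^{-J}=T_N,
\tag{9}
$$

where the middle equality follows by induction on $J$.

For item i., note that $n=\nu$ on $(0,\infty)$ by Lemma 2, and that $e_N\le s_0$. For $\tau\ne\tau^-$, the slopes (5) form a subsequence of $(S_1,\dots,S_N)$ followed by positive numbers. By Lemma 1, $F_\tau$ has at most $V(\tau)$ critical points in $(0,\infty)$. The function $F_{\tau^-}$ has none, whereas $V(\tau^-)=1$. By (9), there are at most $T_N-1$ critical points in total.

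Each $F_\tau$ is strictly monotone between its critical points and tends to $0$ or $+\infty$. Every threshold is therefore a critical value or one of the values $F_\tau(0)$. The latter are accounted for as follows.

If $\sigma_1>\sigma_2$, two functions which differ only in $\tau_1$ correspond to the two halves of the smooth function

$$
m\mapsto\Phi(m)+m+\sum_{i\ge2}\tau_i\sqrt{m^2+e_i^2},\qquad m\in\mathbb R.
$$

Its derivative at $0$ equals $1$, so their common endpoint creates no threshold.

If $\sigma_1=\sigma_2$, there are at most $2^{N-2}$ distinct values $F_\tau(0)$. In this case, however, $S_1$ does not occur among the slopes. Deleting it removes a sign change whenever $S_2=0$ and the entry following $S_2$ has the opposite sign to $S_1$. There are $2^{N-2}$ such tuples, none equal to $\tau^-$. The bound on the number of critical points thus drops by $2^{N-2}$, which proves item i.

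For item ii., fix $\sigma_1$ and, for small $\delta>0$, choose

$$
e_i=\delta^{2(N+1-i)}\quad(i=2,\dots,N),\qquad m_j=\delta^{2(N-j)+1}\quad(j=1,\dots,N).
$$

As $\delta\to0$, the ratio $m_j/\sqrt{m_j^2+e_i^2}$ tends to $[i\le j]$, and $\Phi'(m_j)\to0$. Hence $F_\tau'(m_j)\to S_j$. Moreover, $F_\tau'(m)>0$ for large $m$ if $\tau\ne\tau^-$. For small $\delta$, each such $F_\tau'$ thus changes sign at least $V(\tau)$ times. By Lemma 1, it has exactly $V(\tau)$ zeros, all of them simple. This gives $T_N-1$ nondegenerate local extrema.

It remains to separate their values. By the implicit function theorem, the extrema persist in a neighbourhood of the chosen $(e_2,\dots,e_N)$. The value $c$ of an extremum $(\tau,m)$ is smooth there, with

$$
\frac{\partial c}{\partial e_i}=\frac{\tau_ie_i}{\sqrt{m^2+e_i^2}},\qquad i=2,\dots,N.
$$

If two extrema have the same gradient, they share $m$ and $\tau_2,\dots,\tau_N$. The equation $F_\tau'(m)=0$ then shows that they also share $\tau_1$. The difference between the values of two distinct extrema therefore has a nonvanishing gradient, so its zero set is nowhere dense. It follows that all $T_N-1$ values are distinct on a nonempty open set. They are positive by Lemma 2.

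On this set, $n$ rises by two across the value of each minimum and falls by two across the value of each maximum. Since $n=1$ for $|a|<1$ and $n=2^N-1$ for large $a$ (Nortmann et al., 2025, Theorem 2), the rises outnumber the falls by $2^{N-1}-1$. The number of falls is hence $(T_N-2^{N-1})/2$. ∎

**Remark 2.** For $N=2,\dots,7$, the maximal numbers of thresholds are $1,5,11,29,59,139$. Monotone growth in steps of two would give $1,3,7,15,31,63$. By Stirling's formula, $T_N\sim2^N\sqrt{N/(2\pi)}$. The factor $\sqrt N$ comes from the classical count of sign changes of a random walk (Feller, 1968, Chapter III). The same order appears for real zeros of random sparse polynomials (Jindal et al., 2020).

## 5 Example

Let $N=3$, $b_i=r_i=1$ and $(q_1,q_2,q_3)=(100,99,98)$. Then $(e_1,e_2,e_3)=(0,1,\sqrt2)$ and $\Phi(m)=\sqrt{m^2+101}+2\sqrt{m^2+100}$. Tuples are abbreviated by their signs.

The function $F_{+--}$ has at most two critical points. Its derivative is positive at $1$, negative at $1.1$ and positive at $3$. It thus has a maximum in $(1,1.1)$ and a minimum in $(1.1,3)$. Since

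$$
F_{+--}(0)\approx27.636,\qquad F_{+--}(1)\approx28.053,\qquad F_{+--}(3)\approx27.890,
$$

it meets level $28$ three times. As $F_{+--}-\Phi$ decreases for $m\ge1$, the value of the maximum is below $\Phi(1.1)+1-\sqrt2-\sqrt3<28.09$. Level $28.1$ is therefore met once.

No other function reaches these levels. Indeed, $F_{---}$ decreases from a value below $27.64$, and the remaining six functions are bounded below by $F_{-+-}$. The latter has a single critical point and a negative derivative at $3$. Its minimum thus lies in $m>3$, where

$$
F_{-+-}(m)\ge3\sqrt{m^2+100}-m-(\sqrt{11}-\sqrt{10})\ge10\sqrt8-(\sqrt{11}-\sqrt{10})>28.12.
$$

Hence $n(28)=3$ and $n(28.1)=1$, so making the system more unstable restores uniqueness. Equality holds in item i. of Theorem 2, which shows that its additive constant cannot be lowered either.

Numerical evaluation of the critical values gives the thresholds $27.890$, $28.053$, $28.195$, $28.463$ and $32.204$, across which $n$ takes the values $1,3,1,3,5,7$. The game thus also attains the maximum $T_3-1=5$ of Theorem 4.

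## 6 Conclusion

The number of stabilising linear FNE solutions of a scalar discrete-time linear quadratic game is monotone in $|a|$ up to a constant factor and an additive constant. The optimal factor is two for nonnegative state weights, and four if the normalised weights may take any value above $-1$. For positive weights, the maximal number of thresholds has been determined for every $N\ge2$. The best additive constant in item ii. of Theorem 2 is left open.
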